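# How Much Revenue Can Belief Propagation Lose in Budget-Constrained Auctions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altarelli, Braunstein, Realpe-Gomez and Zecchina proposed to solve the off-line AdWords problem by zero-temperature Belief Propagation with a reinforcement parameter $\rho$. We determine what the convergence of this algorithm guarantees. For $0\le\rho<1/2$, the optimal revenue is at most $(3-4\rho)/(2-3\rho)$ times that of any fixed point without ties. This ratio is exact: it is approached, starting from zero messages, on specially constructed diluted random instances whose bids are arbitrarily small compared to the budgets. For $\rho>1/2$ the assignment can stabilize at an arbitrarily bad value. On locally tree-like instances with bounded connectivities and bids, simulated annealing reaches the unreinforced ratio $3/2$ in linear time, up to an arbitrarily small loss per advertiser. On our instances for $\rho=0$, no cooling schedule improves on Belief Propagation in less than exponential time. Convergence, local stability and agreement with annealing are therefore jointly compatible with the loss of almost a third of the revenue.

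## I. INTRODUCTION

### A. Problem definition

An instance has $N_{\rm a}$ advertisers and $N_{\rm k}$ keywords. Advertiser $a$ has a budget $B_a$ and bids $w_{ka}>0$ on each keyword $k$ of a set $\partial a$. For a bundle $S\subseteq\partial a$ it pays
$$v_a(S)=\min\Big[B_a,\ \sum_{k\in S}w_{ka}\Big].$$
This function is non-decreasing and submodular. An assignment $x$ gives each keyword $k$ to one member of the set $\partial k$ of its bidders. If $S_a$ is the bundle of $a$, the revenue is $R(x)=\sum_a v_a(S_a)$. Its maximum is $R^*$, and $R^*/R(x)$ is the *approximation ratio* of $x$.

We assume $|\partial k|\ge2$, since a keyword with one bidder can be sold in advance and deducted from the budget. For a quantity $c_k$ attached to the keywords we write $c(S)=\sum_{k\in S}c_k$.

Altarelli et al. [1] solve random instances by zero-temperature Belief Propagation (BP), adding a reinforcement term [2] to help it converge. Their evidence for near-optimality includes the convergence of the messages, the local stability of the fixed point, and the agreement with Simulated Annealing (SA). We ask how large the approximation ratio can be when these tests succeed.

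### B. Summary of known results

Rounding the Linear Programming (LP) relaxation gives the ratios $1.618$ [3], $e/(e-1)\simeq1.582$ [4] and $4/3$ [5, 6]. A stronger relaxation gives slightly less than $4/3$ [7]. If every bid is at most $\varepsilon$ times its bidder's budget, the ratio $(1-\varepsilon/4)^{-1}$ is achievable [5]. Hardness results are in [5, 8].

A fixed point of BP without ties cannot be improved on trees or single loops of the factor graph [9]. Vinyals et al. [10] derived graph-dependent guarantees for such fixed points in general Markov random fields. For weighted matchings [11] and independent sets [12], BP started from uninformative messages is optimal whenever it converges to an assignment.

The closest work is that of Feldman and Shabtai [13] on simultaneous second-price auctions with submodular bidders. They show that equilibria with neither overbidding nor underbidding achieve $2/3$ of the optimal welfare. We shall see that unreinforced fixed points without ties are equilibria of this kind, so the case $\rho=0$ of our upper bound is essentially theirs. Their theorem does not cover reinforced messages, which can overbid and can be negative. Their tight example is a matching problem, on which BP is exact.

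For SA, Chen et al. [14] prove lower bounds on the independent set problem that hold for adaptive schedules. We borrow their idea of biasing the proposed moves by duplicating part of the instance. Our positive result on SA uses the entropy production method of Holley [15] and of Liu et al. [16].

To our knowledge, the approximation ratio was not known for either algorithm on this problem. For BP converging to a fixed point without ties, with $0\le\rho<1/2$, we show that it is exactly
$$r(\rho)=\frac{3-4\rho}{2-3\rho}. \tag{1}$$
Section II proves the upper bound and Section III constructs matching instances. At the value $\rho=0.3$ used in [1], the ratio is $18/11\simeq1.636$. This is worse than the guarantees of the two roundings [3, 4] that BP outperforms in the experiments of [1]. Section IV shows that $r(0)=3/2$ is also the limit of SA on locally tree-like instances of bounded connectivity.

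## II. ANALYSIS OF THE FIXED POINTS

### A. Messages as bids and prices

At iteration $t$, advertiser $a$ sends a message $h^t_{ka}$ to keyword $k$. It receives the *price*
$$p^t_{ka}=\max_{b\in\partial k\setminus a}h^t_{kb},$$
which is $-u^t_{ka}$ in the notation of [1]. Writing $p_a(A)=\sum_{j\in A}p_{ja}$, define
$$H_{ka}(p)=\max_{A\subseteq\partial a\setminus k}\big[v_a(A\cup k)-p_a(A)\big]-\max_{A\subseteq\partial a\setminus k}\big[v_a(A)-p_a(A)\big]. \tag{2}$$
The algorithm of [1], without its optional pinning fields, is
$$h^t_{ka}=H^t_{ka}+\rho\,(h^{t-1}_{ka}-p^{t-1}_{ka}),\qquad H^t_{ka}\equiv H_{ka}(p^{t-1}),\qquad h^0=0. \tag{3}$$
It assigns $k$ to $a$ when $h_{ka}>p_{ka}$. We call the messages *frozen* if there are no ties, that is, if $h_{ka}\ne p_{ka}$ on every edge. Equivalently, each keyword receives a unique largest message.

If $A_1$ and $A_0$ attain the first and the second maximum in (2), then
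$$v_a(A_0\cup k)-v_a(A_0)\ \le\ H_{ka}\ \le\ v_a(A_1\cup k)-v_a(A_1). \tag{4}$$
In particular $0\le H_{ka}\le w_{ka}$. A keyword with non-positive price can be added to either maximizer, and a keyword priced at or above its bid can be removed. Hence (4) gives two rules.

* **(a)** If the keywords of $\partial a\setminus k$ with non-positive price have total bid at least $B_a$, then $H_{ka}=0$.
* **(b)** If $k$ and the keywords of $\partial a\setminus k$ priced below their bids have total bid at most $B_a$, then $H_{ka}=w_{ka}$.

### B. Frozen fixed points

Consider a frozen fixed point with $0\le\rho\le1/2$ and bundles $S_a$. By (2) and (3),
$$(1-\rho)(h_{ka}-p_{ka})=H_{ka}-p_{ka}=\max_{A\ni k}\,[v_a(A)-p_a(A)]-\max_{A\not\ni k}\,[v_a(A)-p_a(A)]. \tag{5}$$
Thus $S_a$ is the unique maximizer of $v_a-p_a$.

Let $P_k>q_k$ be the two largest messages received by $k$, and let $\Delta_k=P_k-q_k$. The owner of $k$ sees the price $q_k$, which may be negative. The other bidders see $P_k$. Put
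$$\alpha_k=q_k+(1-\rho)\Delta_k,\qquad \gamma_k=q_k+\rho\Delta_k .$$
By (5), the owner has $H_{ka}=\alpha_k$. Every other bidder has $H_{ka}\le\gamma_k$, with equality for the runner-up. Therefore $0\le\gamma_k\le\alpha_k$.

For $k\notin S_a$ we can take $A_0=S_a$ in (4), and for $k\in S_a$ we can take $A_1=S_a\setminus k$. Summing the latter inequalities and using submodularity, we obtain
$$\gamma_k\ge v_a(S_a\cup k)-v_a(S_a)\qquad(k\in\partial a\setminus S_a), \tag{6}$$
$$\alpha(J)\le v_a(S_a)-v_a(S_a\setminus J)\qquad(J\subseteq S_a). \tag{7}$$
For $\rho=0$, where $h=H$, these arguments give the equilibrium, no-underbidding and no-overbidding conditions of [13].

### C. The revenue in terms of the fields

**Theorem 1.** *For every instance and every $0\le\rho\le1/2$, the assignment $x$ of a frozen fixed point satisfies $R^*\le r(\rho)R(x)$.*

*Proof.* Let $\kappa=r(\rho)-1=(1-\rho)/(2-3\rho)$, so that $1-\kappa=(1-2\rho)/(2-3\rho)\ge0$. With $q_k^+=\max(q_k,0)$, attach to each keyword the weight
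$$\psi_k=\kappa\alpha_k+(1-\kappa)q_k^+ .$$
It satisfies
$$\psi_k\le\alpha_k,\qquad \psi_k\ge\gamma_k,\qquad \psi_k\ge(1-\kappa)P_k. \tag{8}$$
The first inequality follows from $q_k^+\le\alpha_k$. For the second, $\psi_k\ge q_k+\kappa(1-\rho)\Delta_k$, and $\kappa(1-\rho)\ge\rho$ is equivalent to $(1-2\rho)^2\ge0$. For the third, the identity $(1-\rho)\alpha_k-(1-2\rho)P_k=\rho\gamma_k\ge0$ gives $\kappa\alpha_k\ge(1-\kappa)P_k$.

Fix an optimal assignment and an advertiser, whose index we drop. Let $S$ and $O$ be its bundles in $x$ and in the optimum. Put $I=O\setminus S$, $J=S\setminus O$ and $G=v(O)-v(S)$. We claim that
$$G\le\kappa\,v(S)+\psi(I)-\psi(J). \tag{9}$$

Suppose first that no single $i\in I$, added to $S$, saturates the budget. Then $\gamma_i\ge w_i$ for all $i\in I$, by (6). Since $v(O)\le v(S\setminus J)+w(I)$, (7) and (8) give
$$G\le\gamma(I)-\alpha(J)\le\psi(I)-\psi(J).$$

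Suppose instead that $v(S\cup i)=B$ for some $i\in I$. Then (6) gives $G\le\gamma_i$. In the expression (2) for $H_i$, the second maximum is attained at $S$. In the first we try $A=(O\setminus i)\cup\{j\in J:q_j<0\}$, for which $v(A\cup i)\ge v(O)$. This yields
$$G+q^+(J)\le\gamma_i+P(I\setminus i).$$
We combine the two bounds with weights $\kappa$ and $1-\kappa$, and use (8):
$$G+(1-\kappa)q^+(J)\le\gamma_i+(1-\kappa)P(I\setminus i)\le\psi(I).$$
Adding $\kappa\alpha(J)\le\kappa v(S)$, which follows from (7), proves (9).

Each keyword on which the two assignments differ lies in exactly one set $I$ and one set $J$. Summing (9) over the advertisers therefore gives $R^*-R(x)\le\kappa R(x)$. ∎

## III. RANDOM INSTANCES THAT APPROACH THE BOUND

### A. Construction of the ensemble

Take integers $m\ge5$, $M\ge3$, $D\ge1$ and a real $y>0$. Set $L=Mm+2$ and $z=(m-4)y$. A *cell* has advertisers $X,Y,Z,W_1,\dots,W_D$ and three types of keywords.

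| Type | Number | Bids on each keyword |
|---|---|---|
| $s$ | $L$ | $X$ bids $1$, and $Y$ bids $y$ |
| $f$ | $M$ | $X$ bids $2m$, $W_1$ bids $6$, and $W_2,\dots,W_D$ bid $5$ |
| $g$ | $M$ | $Y$ bids $my$, and $Z$ bids $z$ |

The *main* keywords of $X$ are those of type $s$. Those of $Y$ and $Z$ are of type $g$, and those of the $W_i$ are of type $f$. Each budget is the sum of the advertiser's bids on its main keywords.

The *base instance* consists of $n$ cells and a *delay line* of length $\ell\ge0$. The line has advertisers $C_1,\dots,C_\ell$. Advertiser $C_j$ has a set $Q_j$ of $M$ new main keywords, bids $\omega_j=3^{\ell+1-j}z$ on each, and has budget $M\omega_j$. We regard the advertiser $Z$ of every cell as a copy of $C_{\ell+1}$, with $\omega_{\ell+1}=z$. For $2\le j\le\ell+1$, each $C_j$ also bids $2\omega_j$ on every keyword of $Q_{j-1}$.

The ensemble $\mathscr L_N$ is the random $N$-lift [17] of the base instance. We make $N$ copies of every advertiser and keyword. For each bid, we join the copies of its two ends by an independent uniform perfect matching. The connectivities do not depend on $N$, and every bid is at most $2/M$ times its bidder's budget.

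Let $x^\circ$ give the keywords $s$ to $X$, $g$ to $Y$, $f$ to $W_1$, and $Q_j$ to $C_j$. Comparing it with the assignment that gives $f$ to $X$, $s$ to $Y$ and $g$ to $Z$, we find on every lift
$$\frac{R^*}{R(x^\circ)}\ge\frac{n\,[L+Mmy+Mz]}{n\,[L+Mmy+6M]+M\sum_{j\le\ell}\omega_j}. \tag{10}$$
As $n\to\infty$ and then $m\to\infty$, the right side tends to $(1+2y)/(1+y)$. This equals $r(\rho)$ at
$$y=K\equiv\frac{1-\rho}{1-2\rho}.$$

**Theorem 2.** *Let $0\le\rho<1/2$ and $\varepsilon>0$. The parameters can be chosen so that, for every $D$ and $N$ and every instance of $\mathscr L_N$:*

1. *each bid is at most $\varepsilon$ times its bidder's budget;*
2. *the iteration (3), started from zero, converges to a frozen fixed point with assignment $x^\circ$;*
3. *$R^*\ge(r(\rho)-\varepsilon)R(x^\circ)$.*

*For $\rho=0$ the fixed point is reached in three iterations, and every sufficiently small perturbation of it is erased in two.*

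By item 1 and [5], LP rounding is nearly optimal on these instances.

To prove the theorem we take $M\ge2/\varepsilon$. By (10), it suffices to establish convergence for every $y<K$, with $\ell$ depending only on $\rho$ and $y$. Since $h^0=0$, all copies of an edge carry the same message as in the base instance, so we work there. We need two more rules.

* **(c)** If $X$ sees prices at most $1/L$ on type $s$ and at least $2$ on type $f$, then $H_{sX}=1$.
* **(d)** If $Y$ sees prices at least $y$ on type $s$ and at most $(m-1)y$ on type $g$, then $H_{sY}=0$ and $H_{gY}=my$.

For (c), consider the second maximum in (2), and let $A'$ consist of the other $L-1$ keywords $s$. A set containing a keyword $f$ scores at most $L-2-p(A')+1$, which is the score of $A'$. So some maximizer contains no $f$, and (4) gives $H_{sX}=1$.

For (d), rule (b) gives $H_{gY}=my$. In the first maximum for $H_{sY}$ we can discard the other keywords $s$. Each keyword $g$ then adds at least $(m-1)y$ to the value, so taking all of them is optimal. They saturate the budget, and (4) gives $H_{sY}=0$.

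### B. Convergence and stability without reinforcement

Let $\rho=0$, $y<1$, $\ell=0$ and $n=1$. (For $\ell=0$ the bound (10) does not depend on $n$.) By (b), $Z$ and the $W_i$ send their bids at every $t\ge1$. The other messages are:

| $t$ | $h_{sX}$ | $h_{fX}$ | $h_{sY}$ | $h_{gY}$ |
|---|---|---|---|---|
| $1$ | $0$ | $0$ | $0$ | $0$ |
| $2$ | $1$ | $0$ | $0$ | $0$ |
| $\ge3$ | $1$ | $0$ | $0$ | $my$ |

The entries equal to $1$ follow from (c), and the last two entries of the last row from (d). All the others follow from (a). The last row is a frozen fixed point with assignment $x^\circ$.

Now change each message by at most $\min(1/L,\,y,\,1-y)$, possibly by different amounts on different edges of the lift. Rules (b), (c) and (d) still apply, so one iteration restores every message except $h_{fX}$. That message depends only on restored ones, and a second iteration restores it too. In particular, all the variances in the stability test of [1] vanish after two iterations.

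### C. Convergence with reinforcement

Say that a bidder $o$ *leads* a keyword $k$ up to a given time if $H^t_{ko}\ge H^t_{kc}$ for all the other bidders $c$ at all iterations up to that time. Put $d^t_c=h^t_{ko}-h^t_{kc}$ and $\Delta^t=\min_c d_c^t$. While $o$ leads, induction on (3) gives $d^t_c\ge0$ and
$$d^t_c=H^t_{ko}-H^t_{kc}+\rho\,(\Delta^{t-1}+d_c^{t-1}), \tag{11}$$
$$p^t_{kc}=H^t_{ko}+\rho\Delta^{t-1}\ge H^t_{ko},\qquad p^t_{ko}\le\max_{c\ne o} H^t_{kc}. \tag{12}$$
For $\rho<1/2$, the recursion (11) is a contraction with factor $2\rho$ in the maximum norm. So if $o$ always leads and the $H^t$ at $k$ converge, the messages at $k$ converge.

**The delay line.** For every $\rho\ge0$ and $1\le j\le\ell+1$ we claim the following. For $t<j$, advertiser $C_j$ has $H^t=0$ on all its keywords. For $t\ge j$, it has $H^t=\omega_j$ on its main keywords.

For $j=1$ this is (b). Assume it for $j-1$. Whenever the prices on $Q_{j-1}$ vanish, (a) makes all the $H$ of $C_j$ vanish at the next iteration, since $2(M-1)\omega_j>M\omega_j$. By induction on $t$, these prices vanish for $t\le j-2$, and the $H^t$ of $C_j$ vanish for $t\le j-1$. Moreover $C_{j-1}$ always leads $Q_{j-1}$, because $\omega_{j-1}>2\omega_j$. By (12), from time $j-1$ on, $C_j$ sees prices above its bids on $Q_{j-1}$. Rule (b) completes the claim.

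In particular, $H^t_{gZ}=0$ for $t\le\ell$, and $H^t_{gZ}=z$ afterwards.

**The cells.** Let $0<\rho<1/2$ and $y<K$. The numbers
$$K_t=1+\rho\,\frac{1-(2\rho)^{t-2}}{1-2\rho}\qquad(t\ge2)$$
increase to $K$. Choose $\ell\ge2$ with $K_\ell>y$. We prove by induction on $t$ that
$$H^t_{fX}=H^t_{sY}=0\ \ (t\ge1),\qquad H^t_{sX}=1\ \ (t\ge2),\qquad H^t_{gY}=my\ \ (t>\ell). \tag{13}$$
At $t=1$, all the $H$ of $X$ and $Y$ vanish by (a).

Let $t\ge2$ and assume (13) up to time $t-1$. Up to that time, $X$ leads the keywords $s$, $W_1$ leads the keywords $f$, and $Y$ leads the keywords $g$. We read the prices at time $t-1$ from (12).

* Advertiser $X$ sees prices at most $0$ on $s$ and at least $6$ on $f$. Rules (a) and (c) give $H^t_{fX}=0$ and $H^t_{sX}=1$.
* If $t\le\ell$, then $Y$ sees prices at most $0$ on $g$, and (a) gives $H^t_{sY}=0$.
* If $t>\ell$, then $Y$ sees prices at most $z$ on $g$. On $s$, (11) reads $\Delta^1=0$ and $\Delta^{i}=1+2\rho\Delta^{i-1}$, so $Y$ sees the price $K_{t-1}>y$. Rule (d) applies.

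This proves (13). The delay lets reinforcement raise the price of the keywords $s$ above $y$ before $Y$ has any reason to want them.

The $H^t$ on the keywords $s,f,g$ are eventually constant, so the messages there converge. For $t\ge j$, advertiser $C_j$ can discard the keywords of $Q_{j-1}$ from the maxima in (2). Its $H^t$ on $Q_{j-1}$ is then a continuous function of the prices of its main keywords. Convergence therefore passes successively to $Q_\ell,\dots,Q_1$.

By (11), for $t>\ell$ every leader has an advantage bounded away from zero. The limit is thus frozen, with assignment $x^\circ$. This proves Theorem 2. ∎

All the convergence criteria of [1] require the assignment to be unchanged between consecutive iterations. Here it changes at every iteration until $x^\circ$ is reached, so none of them stops the algorithm earlier.

### D. Strong reinforcement

**Theorem 3.** *For every $\rho>1/2$ there are instances on which the assignment produced by (3) is eventually constant and has an arbitrarily large approximation ratio.*

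*Proof.* Keep the delay line, with an arbitrary $z>1$. In each cell keep only $Y$, $Z$ and the keywords $g$. Let $Y$ bid $1$ on each of them, with budget $M$, so that $H^t_{gY}=1$ by (b).

For a keyword with two bidders, (3) gives directly
$$\Delta^t=1-H^t_{gZ}+2\rho\Delta^{t-1},\qquad \Delta^t\equiv h^t_{gY}-h^t_{gZ}.$$
Take $\ell\ge z/(2\rho-1)$. Then $\Delta^\ell\ge\ell$, and by induction $\Delta^t\ge2\rho\Delta^{t-1}-z\ge\Delta^{t-1}$ for $t>\ell$. So $Y$ keeps the keywords $g$ forever, and the ratio tends to $z$ as $n\to\infty$. ∎

The messages diverge in this example. However, the criterion used with reinforcement in [1] tests only the assignment, and it reports convergence.

## IV. COMPARISON TO SIMULATED ANNEALING

The SA algorithm of [1] starts from a uniformly random assignment. At each step it selects a keyword uniformly and proposes it to one of its other bidders, also chosen uniformly. A move that changes the revenue by $\delta R$ is accepted with probability $\min(1,e^{\beta\,\delta R})$, where $\beta\ge0$ is the current inverse temperature. The output is the best assignment visited.

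### A. A guarantee in linear time

An advertiser lies on a 4-cycle if it shares two keywords with another advertiser.

**Theorem 4.** *Consider instances with $N_{\rm a}\to\infty$, bids at most $1$, all connectivities between $1$ and $d$, and $o(N_{\rm a})$ advertisers on 4-cycles. For every $\varepsilon>0$ and every $\beta\ge\beta_0(d,\varepsilon)$ there is $\tau=\tau(d,\varepsilon,\beta)$ with the following property. For large $N_{\rm a}$ and any initial assignment, the best revenue seen in $2\tau N_{\rm k}$ steps at inverse temperature $\beta$ has expectation at least $\frac23R^*-\varepsilon N_{\rm a}$.*

*Proof.* Fix an optimum with bundles $O_a$. For an assignment $x$ with bundles $S_a$, let $\sigma_ax$ be obtained by moving every keyword of $S_a\triangle O_a$ to its owner in the optimum. Put $\delta_a(x)=R(\sigma_ax)-R(x)$. Moving one keyword changes $R$ by at most $1$, so $|\delta_a|\le d$.

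For a misplaced keyword $k$, let $l_k$ be the loss of its present owner and $g_k$ the gain of its optimal owner when $k$ alone is moved. If $a$ is on no 4-cycle, then $\sigma_a$ changes every other bundle by at most one keyword. Hence
$$\delta_a(x)=v_a(O_a)-v_a(S_a)-l(O_a\setminus S_a)+g(S_a\setminus O_a).$$
By submodularity, $\sum_kl_k\le R(x)$ and $\sum_kg_k\ge R^*-R(x)$. Therefore, uniformly in $x$,
$$\sum_a\delta_a(x)\ge2R^*-3R(x)-o(N_{\rm a}). \tag{14}$$

We now show that the dynamics makes the left side small, following [15, 16]. Run it in continuous time, selecting each keyword at rate $1$. It is reversible for $\pi\propto e^{\beta R}$, and each single-keyword move has rate at least $e^{-\beta}/d$.

Let $\mu$ be the law at time $t$, let $F=\sqrt{\mu/\pi}$, and put
$$\mathcal E_k=\sum_{x,x'}\pi(x)\,[F(x)-F(x')]^2,$$
where $x$ and $x'$ differ only in the owner of $k$. The relative entropy of $\mu$ with respect to $\pi$ is non-negative and initially at most $N_{\rm k}(\beta+\log d)$. Since $(u-u')(\log u-\log u')\ge4(\sqrt u-\sqrt{u'})^2$, it decreases at a rate of at least $2d^{-1}e^{-\beta}\sum_k\mathcal E_k$. So at some time $t\le\tau$, which we now fix,
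$$\sum_k\mathcal E_k\le C N_{\rm a}/\tau. \tag{15}$$
Here and below, $C$ denotes constants depending only on $d$ and $\beta$.

Join $x$ to $\sigma_ax$ by at most $d$ single moves within $\partial a$. Along this path $\pi$ changes by a factor of at most $e^{\beta d}$. Each move is used by at most $d^d$ starting points, because the keywords outside $\partial a$ do not change. By Cauchy–Schwarz,
$$\sum_x\pi(x)\,[F(x)-F(\sigma_ax)]^2\le C\sum_{k\in\partial a}\mathcal E_k .$$
If $\delta_a(x)\ge\varepsilon$, then $\pi(x)\le e^{-\beta\varepsilon}\pi(\sigma_ax)$. Also, $\sigma_a$ is at most $d^d$-to-one. From $F(x)^2\le2F(\sigma_ax)^2+2[F(x)-F(\sigma_ax)]^2$ we get
$$\mu(\delta_a\ge\varepsilon)\le2d^de^{-\beta\varepsilon}+C\sum_{k\in\partial a}\mathcal E_k .$$
Together with (15), this gives
$$\mathbb E_\mu\sum_a\delta_a\le N_{\rm a}\big(\varepsilon+2d^{d+1}e^{-\beta\varepsilon}+C/\tau\big).$$
Taking first $\beta$ and then $\tau$ large makes the right side at most $2\varepsilon N_{\rm a}$. By (14), $\mathbb E_\mu R\ge\frac23(R^*-\varepsilon N_{\rm a})-o(N_{\rm a})$. Finally, with probability $1-o(1)$ at most $2\tau N_{\rm k}$ steps occur by time $\tau$, and $R\le dN_{\rm a}$ always. ∎

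### B. No improvement before exponential time

**Theorem 5.** *Take the ensemble of Section III B ($y<1$, $\ell=0$, $n=1$), with $D$ large enough in terms of $m$ and $M$. There is $c>0$ such that an instance of $\mathscr L_N$ has the following properties with probability $1-o(1)$ as $N\to\infty$.*

1. *No assignment differing from $x^\circ$ in at most $cN$ keywords has revenue above $R(x^\circ)$.*
2. *For every schedule, even an adaptive or non-monotone one, the probability that SA exceeds $R(x^\circ)$ within $e^{cN}$ steps is at most $e^{-cN}$.*

*Proof.* We show that beating $x^\circ$ requires many advertisers $X$ to hold keywords $f$ at the same time, and that the dynamics keeps their number small.

**Sparsity.** The keywords $s$ form a multigraph $\mathcal G$ between the $N$ advertisers $X$ and the $N$ advertisers $Y$. It is the union of $L$ independent uniform matchings. The probability that some $i$ vertices span at least $2i$ edges is at most
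$$\binom{2N}{i}\binom{Li}{2i}\Big(\frac iN\Big)^{2i}\le\Big(\frac{e^3L^2\,i}{2N}\Big)^{i}.$$
With $\eta_0=e^{-3}L^{-2}$, the sum over $1\le i\le\eta_0N$ is $o(1)$. Assume from now on that no such set exists, and put $\eta=\eta_0/(2L+2)$.

Given an assignment, let $U$ be the set of advertisers $X$ holding at least one keyword $f$. Call an advertiser $Y$ *heavy* if at least four edges of $\mathcal G$ join it to $U$, and *light* otherwise. Let $e_U$ be the number of edges between $U$ and the heavy advertisers. If $|U|\le2\eta N$, then $U$ and the heavy advertisers number at most $\eta_0N$. Hence $e_U\le2(|U|+e_U/4)$, that is,
$$e_U\le4|U|. \tag{16}$$

**The barrier.** We compare $x^\circ$ with an assignment $x$ having $|U|\le2\eta N$. Let $j_0$ count the keywords $s$ that are held by a $Y$ and whose bidder $X$ is outside $U$. The advertisers $X$ pay at least $j_0$ less than in $x^\circ$. The advertisers $W_i$ pay at least $6|U|$ less.

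Consider a $Y$ that holds $j$ keywords $s$ and leaves $i$ keywords $g$ to advertisers $Z$. Its payment, together with the payments for those $i$ keywords, changes by
$$\min(0,\,jy-imy)+i(m-4)y\le\max(0,\,j-4).$$
The sum of these changes is at most $j_0+e_U$. By (16),
$$R(x)\le R(x^\circ)-2|U|\qquad\text{whenever }|U|\le2\eta N. \tag{17}$$
This proves item 1. For item 2 it remains to keep $|U|$ below $2\eta N$.

**Leaving $U$.** Suppose $|U|\le2\eta N$. By (16), at least $|U|/5$ members $a$ of $U$ have at most four edges to heavy advertisers. Each such $a$ is removed from $U$ by the following moves. They concern distinct keywords, and none of them lowers the revenue.

1. Each light neighbor of $a$ gives up the keywords $s$ whose bidder $X$ is outside $U$. Each move gains $1$ and loses at most $y$. The neighbor is left with at most three keywords $s$.
2. Each light neighbor takes those of its keywords $g$ that it does not hold. Each move gains at least $(m-3)y$ and loses $(m-4)y$.
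3. Advertiser $a$ takes its keywords $s$ from the light neighbors. They lose nothing, being saturated by their keywords $g$.
4. Advertiser $a$ gives each of its keywords $f$ to any $W_i$. It now holds at least $L-4$ keywords $s$, so each move loses at most $4$ and gains at least $5$.

Let $\Gamma(a)$ be the set of keywords of the advertisers within distance two of $a$ in $\mathcal G$. The moves and their effects depend only on the owners of $\Gamma(a)$, because the budgets of $Z$ and the $W_i$ never bind. With $\Lambda=(1+L+L^2)(L+M)$, we have $|\Gamma(a)|\le\Lambda$, and each keyword lies in at most $\Lambda$ of these sets.

**The drift.** Divide time into sweeps of $N_{\rm k}=(L+2M)N$ steps, and condition on the past at the start of a sweep. For each $a$ as above, fix its sequence of $\nu\le\Lambda$ moves.

Call $a$ *successful* if the selections falling in $\Gamma(a)$ during the sweep are exactly the keywords of this sequence, in order. All these moves are then accepted, whatever the temperatures, and $a$ leaves $U$. For large $N$, success has probability at least
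$$\binom{N_{\rm k}}{\nu}N_{\rm k}^{-\nu}\Big(1-\frac\Lambda{N_{\rm k}}\Big)^{N_{\rm k}}\ge p_0\equiv\frac{e^{-\Lambda}}{2\,\Lambda!}.$$

Put $\zeta=p_0\eta/20$, which does not depend on $D$. If the sweep starts with $\eta N/2\le|U|\le\eta N$, the expected number of successes is at least $2\zeta N$. This number is a function of the $N_{\rm k}$ independent selections, and changing one selection changes it by at most $2\Lambda$. By the bounded differences inequality [18], it is below $\zeta N$ with probability at most $\exp[-\zeta^2N^2/(2\Lambda^2N_{\rm k})]=e^{-\Omega(N)}$.

On the other hand, $U$ can grow only when a keyword $f$ is proposed to its bidder $X$. At each step this has conditional probability at most $1/D$. Choose $D\ge2(L+2M)/\zeta$. By the Chernoff bound, a sweep contains at most $\zeta N$ such proposals, except with probability $e^{-\Omega(N)}$. In the same way, the initial assignment has $|U|\le\zeta N$.

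Outside these exceptional events, a sweep starting with $|U|\le\eta N$ also ends with $|U|\le\eta N$. Indeed, below $\eta N/2$ the increase is at most $\zeta N\le\eta N/2$, and above $\eta N/2$ the successes offset it. During the sweep, $|U|\le(\eta+\zeta)N\le2\eta N$. A union bound over $e^{cN}$ sweeps, with $c$ small, and (17) complete the proof. ∎

The expected number of 4-cycles in $\mathscr L_N$ is bounded. After rescaling the bids, Theorem 4 therefore applies to these instances as well. Since $R^*/R(x^\circ)\le3/2$ by Theorem 1, a suitable schedule matches the revenue of BP in linear time, up to an arbitrarily small relative error. By Theorem 5, no schedule exceeds it before exponential time. By Theorem 2, both algorithms then have a ratio arbitrarily close to $3/2$.

## V. CONCLUSIONS AND PERSPECTIVES

For $0\le\rho<1/2$, convergence of BP to a frozen fixed point guarantees the ratio $(3-4\rho)/(2-3\rho)$ and no better one. Assuming small bids or a locally tree-like random graph does not improve it. For $\rho=0$, neither does local stability or agreement with SA. Reinforcement thus has a precise worst-case cost: the ratio grows from $3/2$ towards $2$ as $\rho$ approaches $1/2$, and beyond $1/2$ a stable assignment guarantees nothing.

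These results do not contradict the measurements of [1], which concern a different ensemble. They show that a proof of near-optimality there must use more than the three tests discussed here.

Our examples for BP use the zero initialization, and those for SA need a large, though constant, number of bidders on some keywords. It would be interesting to know whether a random initialization improves the ratio of BP, and whether SA does better than $3/2$ when every keyword has two bidders.
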